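# Randomisation Improves Strategic Classifiers That Miss the Bayes Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learner facing strategic Agents can sometimes lower its risk by committing to a distribution over classifiers. Geary and Gouk (2025) give a test for whether a given uniform pair of classifiers achieves this, and a sufficient condition that requires two optimal classifiers and sign constraints on six regions. We show that, for broad families of hypothesis classes, neither requirement is needed. Suppose the class is closed under dilations and similarities, as linear classifiers are. Under regularity assumptions, and at every gaming cost, a mixture of two classifiers beats the deterministic optimum unless the two labels are equally likely along the whole of its effective decision boundary. When the Bayes decision regions are connected, randomisation therefore improves on a non-trivial optimum if and only if that optimum misses the Bayes risk. For smooth parametric classes we characterise when the advantage is of first order in the gaming radius. Finally, we show that mixtures of linear classifiers can be almost perfect on problems where all mixtures of a given size perform close to chance.

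## 1 Introduction

People who are assessed by a published classifier, such as applicants for credit, have reason to alter their features in order to be accepted. Strategic Classification (Hardt et al., 2016) models this as a game in which a *Learner* discloses a decision rule and *Agents* pay a cost to game it.

Geary and Gouk (2025) let the Learner disclose a distribution over a hypothesis class. Their Theorem 1 states that a uniform pair beats the best deterministic classifier exactly when a quantity $\Lambda(f,f')$ exceeds the summed excess risk of its components. Their Theorem 2 expresses $\Lambda$ through the class bias of six regions. These results evaluate a pair that has already been found. The existence condition derived from them, their Corollary 2, needs two distinct optimal classifiers, so it does not apply when the optimum is unique.

We ask when an improving mixture exists. We find that this is governed by the Agents who are just indifferent between gaming the optimal classifier and giving up. A second component can deter a chosen subset of these Agents at negligible cost, even if it is far from optimal on its own.

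We make the following contributions:

- For arbitrary hypothesis classes and feature spaces, we extend the test of Geary and Gouk to all mixtures, and give a criterion for improvement that involves only one optimal classifier (Proposition 1 and Theorem 1).
- Our main result concerns classes closed under dilations and similarities. At every gaming cost, one point of label imbalance on the effective boundary of a regular optimum guarantees a better two-component mixture (Theorem 2). This gives a necessary and sufficient condition for randomisation to help (Corollary 1).
- For smooth parametric classes, with no closure assumption, we determine when the advantage is of first order in the gaming radius. A uniform pair attains this order (Theorem 3).
- Geary and Gouk leave open whether two components capture the benefit of non-uniform mixtures. We show that in general no bounded number does (Theorem 4).

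## 2 Related Work

**Randomised Classifiers.** The closest work is Geary and Gouk (2025), whose model we use. Braverman and Garg (2020) give one-dimensional examples where randomisation helps, and describe the optimal unrestricted classifier for an objective that also counts the Agents' effort. Sundaram et al. (2023) give an example with linear classifiers in the plane. More recent work studies randomisation for individual fairness (Zuo and Khalili, 2026) and in online learning (Hutton et al., 2026). None of these works characterises the data distributions on which mixing improves strategic accuracy within a given class.

**Test Design.** The idea of deterring manipulation by sometimes accepting unqualified Agents appears in Braverman and Garg (2020). It is central to the optimal one-dimensional tests of Perez-Richet and Skreta (2022). Our mixtures use the same incentive. The new difficulty is to aim it at the right part of a decision boundary using only members of the hypothesis class. Qiu and Shan (2025) study a different multi-dimensional problem, in which two tests are ordered so as to exclude all unqualified Agents.

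**Adversarial Robustness.** Pinot et al. (2020) construct mixtures that outperform deterministic classifiers against regularised adversaries. Gnecco Heredia et al. (2023) express the advantage of an arbitrary mixture as a "matching penny gap", and the identity in our Proposition 1 is its strategic counterpart. In that setting every prevented attack benefits the Learner. In ours, deterring a positive Agent is an error, so the sign of the effect must be controlled.

## 3 Strategic Classification with Mixtures

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, let $\mathcal F$ be a class of classifiers $f:\mathcal X\to\{-1,1\}$, and write $S_f=\{f=1\}$. The cost satisfies $c\ge0$ and $c(x,x)=0$.

A mixture $Q\in\mathcal P(\mathcal F)$ accepts $z$ with probability $\pi_Q(z)=Q(f(z)=1)$. An Agent at $x$ chooses $z=\Delta_Q(x)$ to maximise $\mathbb E_{f\sim Q}f(z)-c(x,z)$, or equivalently
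$$\pi_Q(z)-c(x,z)/2 .$$
Agents stay put when this is optimal, and otherwise take a cheapest maximiser. We consider mixtures for which measurable best responses exist, and assume that the minimum costs below are measurable and attained when finite. These conditions hold for the finitely supported mixtures that we construct.

The class bias measure is $\beta(E)=P(x\in E,y=-1)-P(x\in E,y=1)$, with positive and negative parts $\beta^\pm$. With $a_Q=\pi_Q\circ\Delta_Q$, the strategic risk is
$$R(Q)=P(y=1)+\int a_Q\,d\beta. \tag{1}$$
For a single classifier, put
$$m_f(x)=\inf_{z\in S_f}c(x,z)/2,\qquad A_f=\{m_f<1\}.$$
The Agents in $A_f$ are those accepted after gaming, so $R(f)=P(y=1)+\beta(A_f)$. This set is the effective classifier of Trachtenberg and Rosenfeld (2025).

We write $R^*=\inf_f R(f)$ and $R^*_{\rm mix}=\inf_Q R(Q)$. The clean risk of $f$ is $R_0(f)=P(y=1)+\beta(S_f)$, and the Bayes risk is $R_{\rm Bayes}=P(y=1)-\beta^-(\mathcal X)$. By (1), $R_{\rm Bayes}\le R^*_{\rm mix}\le R^*$.

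## 4 When Randomisation Helps

An example illustrates the main idea. Suppose that Agents in the plane will move a distance of up to $\epsilon$, and that the best linear classifier accepts $\{x_2\ge\epsilon\}$. The indifferent Agents lie on the line $x_2=0$. Suppose they are mostly negative where $x_1>0$ and mostly positive where $x_1<0$.

With a small probability $w$, let the Learner use the classifier $\{x_2+\delta x_1\ge0\}$ instead. Nearly indifferent Agents with $x_1>0$ now receive acceptance probability $w$ for free, so a strip of them, of width proportional to $w$, stops gaming. The price is that a wedge of angle about $\delta$ is accepted with probability $w$. The gain has order $w$ and the price has order $w\delta$, so the mixture wins when $\delta$ is small.

We begin with two results that need no geometry. The first is elementary.

**Proposition 1.** *For any mixture $Q$, let $N_f=\{x\in A_f: f(\Delta_Q(x))=-1\}$. Then*
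$$R(Q)=\mathbb E_{f\sim Q}\big[R(f)-\beta(N_f)\big]\ \ge\ \inf_{f\in\mathcal F}\big[R(f)-\beta^+(A_f\setminus S_f)\big].$$
*In particular, $R(Q)<R^*$ if and only if $\mathbb E_{f\sim Q}\,\beta(N_f)>\mathbb E_{f\sim Q}[R(f)-R^*]$.*

*Proof.* No Agent pays a cost of $2$ or more, so $f(\Delta_Q(x))=1$ implies $x\in A_f$. Hence $a_Q=\mathbb E[\mathbf 1_{A_f}-\mathbf 1_{N_f}]$, which gives the identity. Also $a_Q\ge\pi_Q=\mathbb E\mathbf 1_{S_f}$, so $0\le\mathbb E\mathbf 1_{N_f}\le\mathbb E\mathbf 1_{A_f\setminus S_f}$. Integrating, and using $\beta\le\beta^+$, gives the inequality. ∎

For a uniform pair, $\beta(N_f)+\beta(N_{f'})=\Lambda(f,f')$, and we recover Theorem 1 of Geary and Gouk.

Now fix $f,g\in\mathcal F$ and $0<w\le\frac12$. Let $Q_w$ give weight $1-w$ to $f$ and weight $w$ to $g$. Let $j(x)=\inf_{z\in S_f\cap S_g}c(x,z)/2$, with $j-m_f=0$ where both are infinite. Define
$$s_w=(w-m_g)_++\min(w,\,j-m_f),\qquad T_w=\{1-s_w\le m_f<1\},$$
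$$K=\{m_g=0\},\qquad L=\{j>m_f\},\qquad \Pi(f,g)=\beta(K\setminus A_f)-\beta(L\cap A_f).$$
Here $s_w$ is the amount by which mixing weakens the incentive to game $f$, and $T_w$ is the set of Agents who give up as a result. The quantity $\Pi(f,g)$ is the price of including $g$, per unit of weight.

**Theorem 1.** *For any hypothesis class, feature space and cost,*
$$R(Q_w)=R(f)-\beta(T_w)+w\,\beta(m_f+s_w\ge1,\ m_g<w)-w\,\beta(m_f+s_w<1,\ j-m_f\ge w).$$
*As $w\to0$, this equals $R(f)-\beta(T_w)+w\,\Pi(f,g)+o(w)$. Consequently, if $f$ is optimal and*
$$\liminf_{w\to0}\ \beta(T_w)/w>\Pi(f,g), \tag{2}$$
*then $R(Q_w)\le R^*-\kappa w$ for some $\kappa>0$ and all small $w>0$.*

*Proof.* The Agent's optimal utility is
$$\max\{\,1-j,\ \ 1-w-m_f,\ \ w-m_g,\ \ 0\,\}. \tag{3}$$
Assign the levels $1,\,1-w,\,w,\,0$ to these four terms. If a term is maximal, its cheapest action is accepted with probability exactly equal to its level, since otherwise that action would have utility above (3). Conversely, every optimal action makes a term of its own level maximal. Among optimal actions, the cheapest has the lowest acceptance probability. So $a_{Q_w}$ is the least level of a maximal term.

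The larger of the first two terms exceeds the larger of the last two exactly when $m_f+s_w<1$. In that case $a_{Q_w}=1-w\mathbf 1[j-m_f\ge w]$. Otherwise $a_{Q_w}=w\mathbf 1[m_g<w]$. Substituting into (1) gives the identity.

Since $0\le s_w\le2w$, the indicators of the last two sets in the identity converge pointwise to those of $K\setminus A_f$ and $L\cap A_f$. Dominated convergence gives the expansion. ∎

### 4.1 Why an Improving Mixture Exists

We now show that some $g$ satisfies (2) outside a degenerate case. Let $\mathcal X=\mathbb R^d$, let all acceptance sets be closed, and assume the following.

- **Cost.** $c(x,z)=2\varphi(\|x-z\|)$ for the Euclidean norm. The function $\varphi$ is continuous and strictly increasing, with $\varphi(0)=0$, $\varphi(\epsilon)=1$ and $0<\varphi'(\epsilon)<\infty$. The gaming radius $\epsilon>0$ is arbitrary.
- **Data.** $\beta$ has a continuous density $b$ with $|b(x)|\le C(1+\|x\|)^{-d-1}$.

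This includes the squared Euclidean cost used by Geary and Gouk, and classes that are mixtures of non-degenerate Gaussians. The set $\{b=0\}$ is the Bayes boundary, together with any points where there is no data.

We say that $\mathcal F$ is *closed under dilations and similarities* if, whenever $S$ is an acceptance set, so is every translated, rotated and rescaled copy of $S^u=\{x:\operatorname{dist}(x,S)\le u\}$, for all $u\ge0$.

We call $f$ *regular* if almost every indifferent Agent has a single cheapest way to game it. Formally, $\mathcal H^{d-1}$-almost every point at distance $\epsilon$ from $S_f$ has a unique nearest point in $S_f$, where $\mathcal H^{d-1}$ is Hausdorff measure.

The *effective boundary* $\partial_eA_f$ is the set of points all of whose neighbourhoods meet both $A_f$ and its complement in positive volume.

The classes of halfspaces, of balls, of closed convex sets, and of unions of at most $k$ balls all have the closure property. All of their members are regular. Indeed, nearest points in a convex set are unique, and two distinct spheres meet in an $\mathcal H^{d-1}$-null set.

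**Theorem 2.** *Let $\mathcal F$ be closed under dilations and similarities, and let $f\in\mathcal F$ be optimal and regular. If $b(x)\ne0$ for some $x\in\partial_eA_f$, then there are $g\in\mathcal F$ and $\kappa>0$ such that*
$$R(Q_w)\le R^*-\kappa w\qquad\text{for all small }w>0.$$

The proof is in Appendix A. It takes $g$ to be a slightly displaced and dilated copy of $A_f$, which makes its price negligible. The displacement decides which indifferent Agents are deterred. We show that if no displacement selects a negative majority, then $b$ vanishes on the whole effective boundary. The sign of $b(x)$ in the hypothesis does not matter.

**Corollary 1.** *Let $\mathcal F$ be closed under dilations and similarities, with a regular optimum $f$ that beats both constant classifiers. Suppose that $\{b>0\}$ and $\{b<0\}$ are connected. Then*
$$R^*_{\rm mix}<R^*\quad\Longleftrightarrow\quad R^*>R_{\rm Bayes},$$
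*and in this case two components give a strict improvement.*

*Proof.* If $R^*=R_{\rm Bayes}$, no mixture does better. Conversely, suppose that no two-component mixture beats $f$. By Theorem 2, $\partial_eA_f$ meets neither $\{b>0\}$ nor $\{b<0\}$. So $\mathbf 1_{A_f}$ is almost everywhere constant on each of these connected open sets. Thus $\beta(A_f)$ is one of $0$, $\beta(\mathcal X)$, $\beta^+(\mathcal X)$ and $-\beta^-(\mathcal X)$. Since $f$ beats both constants, $\beta(A_f)<\min(0,\beta(\mathcal X))$. Only the last value is possible, and it gives $R^*=R_{\rm Bayes}$. ∎

For linear classifiers, the hypothesis of Theorem 2 can be checked without finding the optimum.

**Corollary 2.** *Let $\mathcal F$ be the halfspaces, and let the labels be balanced. If there is no hyperplane on which $b$ vanishes identically, then for every cost as above, some mixture of two linear classifiers beats all linear classifiers. This holds for Gaussian classes whose covariance matrices differ by a matrix of rank at least three.*

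*Proof.* The sets $A_f$ are the open halfspaces. Since $\beta\neq0$, the Cramér–Wold theorem gives a halfspace with non-zero bias. Since $\beta(\mathbb R^d)=0$, that halfspace or its opposite has negative bias. The bias of $\{v\cdot x>t\}$ is continuous in the unit vector $v$ and in $t$, and tends uniformly to zero as $|t|\to\infty$. So an optimum exists, and Theorem 2 applies.

For Gaussian classes, $b$ vanishes exactly where the log-likelihood ratio does. This ratio is a quadratic whose Hessian has the same rank as the difference of the covariances. A quadratic that vanishes on a hyperplane is a product of two affine functions, so its Hessian has rank at most two. ∎

### 4.2 Uniform Pairs in Smooth Classes

Many parametric classes are not closed under dilation. When gaming is expensive, we can drop that assumption and also use equal weights.

Let $c(x,z)=2(\|x-z\|/\epsilon)^p$ with $p\ge1$, and let $b$ be continuous with compact support. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is compact and $f_\theta$ accepts $S_\theta=\{x:h(\theta,x)\ge0\}$. Assume the following.

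- The score is $C^1$ on $\mathbb R^q\times\mathbb R^d$ and has an affine part: $h(\theta,x)=\theta_1+\theta_2\cdot x+\tilde h(\theta_3,x)$. For each $\theta\in\Theta$, its zero set has volume zero.
- All minimisers of the clean risk have the same acceptance set $S$, and each has $\nabla_xh\ne0$ on its zero set. One minimiser, $\theta^*$, lies in the interior of $\Theta$.

The form of the score allows polynomial classifiers and smooth networks with a linear skip connection.

**Theorem 3.** *As $\epsilon\to0$,*
$$R^*-R^*_{\rm mix}\le\epsilon\int_{\partial S}b^+\,d\mathcal H^{d-1}+o(\epsilon).$$
*If $b$ is not identically zero on $\partial S$, then there are $\xi\in\mathbb R^q$ and $\kappa>0$ such that the uniform mixture of $f_{\theta^*}$ and $f_{\theta^*-\epsilon\xi}$ has risk $R^*-\kappa\epsilon+o(\epsilon)$. Hence the advantage of randomisation has exact order $\epsilon$ if $b\not\equiv0$ on $\partial S$, and is $o(\epsilon)$ otherwise.*

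The proof is in Appendix B. In particular, whenever the best clean classifier leaves the Bayes boundary, some pair passes the test of Geary and Gouk for every small $\epsilon$.

## 5 Beyond Two Components

Two components give a strict improvement, but they need not give most of the available improvement.

**Theorem 4.** *Let $\mathcal F$ be the halfspaces in $\mathbb R^d$, where $d\ge2$. Let $c(x,z)=2\|x-z\|/\epsilon$ with $\epsilon>1$, and let the features have a density supported in $[0,1]^d$.*

1. *If a measurable classifier $f^\circ$ is non-decreasing in $x_d$, then the infimum of $R(Q)$ over finitely supported mixtures is at most $R_0(f^\circ)+1/\epsilon$.*
2. *For every $k$ and every $\eta\in(0,1)$, there is a distribution with the following property. For all $\epsilon>1/\eta$, some finite mixture has risk below $\eta$, while every mixture of at most $k$ components, with any weights, has risk at least $\frac12-\eta$.*

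The proof is in Appendix C. The classifier $f^\circ$ need not be linear. If the Bayes classifier is monotone in one feature, then mixtures of linear classifiers approach the Bayes risk as gaming becomes cheap, while $R^*$ does not change.

## 6 Discussion

**What makes a good second component?** The analysis of Geary and Gouk suggests components that are accurate and diverse. Theorem 2 gives a different prescription. The second component should be lenient, and should nearly coincide with the set of Agents whom the first accepts after gaming. Its own strategic risk is unimportant, because Agents move very little to satisfy a component of small weight.

**Limitations.** Only Proposition 1 and Theorem 1 cover arbitrary hypothesis classes. In particular, Theorems 2 and 3 do not cover decision trees of bounded size. Theorem 2 gives no uniform lower bound on the gain. It also leaves open the cases where the optimum is not regular, or where $b$ vanishes on its effective boundary and the Bayes regions are disconnected. The mixtures in Theorem 4 rely on Agents responding to very small differences in utility. All of our results concern population risk with a known cost.

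## Broader Impact Statement

Our mixtures improve accuracy by deterring selected borderline Agents. Some of those Agents are qualified, and the selected part of the boundary may correlate with protected attributes. Lower risk does not by itself make such a mixture fair.

## 7 Conclusions

For linear classifiers and many other classes, the benefit of randomisation does not depend on having several optimal classifiers or on an intermediate gaming cost. It is present whenever the optimal effective boundary departs from the Bayes boundary. Two components then give a strict improvement, although the full benefit can require arbitrarily many. Learning such mixtures from samples remains open.

## Appendix A: Proof of Theorem 2

We first construct a measure on the indifferent Agents. We then evaluate (2) on displaced copies of $A_f$, and show that these copies determine that measure.

Write $S=S_f$, which is non-empty because $\partial_eA_f$ is. Put $D=\operatorname{dist}(\cdot,S)$, $A=A_f=\{D<\epsilon\}$ and $\Gamma=\{D=\epsilon\}$. For $x\notin S$, choose a nearest point $z(x)\in S$ measurably, and set $n(x)=(x-z(x))/D(x)$.

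We use standard facts about distance functions (Cannarsa and Sinestrari, 2004, Sections 2.2 and 3.4):

- $D$ is Lipschitz, and $D^2-\|x\|^2$ is concave.
- $D$ is differentiable at $x\notin S$ exactly when the nearest point is unique. At such a point, $\nabla D=n$ and $n$ is continuous.

In particular, $\|\nabla D\|=1$ almost everywhere outside $S$, so $\Gamma$ has volume zero.

The following lemma is a local form of familiar results on parallel sets (compare Rataj and Winter, 2010). Let $\lambda_u^{\rm in}$ and $\lambda_u^{\rm out}$ be $u^{-1}$ times Lebesgue measure on $\{\epsilon-u\le D<\epsilon\}$ and on $\{\epsilon\le D<\epsilon+u\}$, respectively.

**Lemma 1.** *If $f$ is regular, there is a measure $\lambda$ with support $\partial_eA\subseteq\Gamma$, vanishing on $\mathcal H^{d-1}$-null sets, such that $b^\pm\lambda_u^{\rm in}$ and $b^\pm\lambda_u^{\rm out}$ converge weakly to the finite measures $b^\pm\lambda$ as $u\to0$.*

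*Proof.* We first show that, for $u\le\epsilon/2$ and every axis-parallel cube $I$ of side $\rho\le\epsilon/(4\sqrt d)$,
$$\operatorname{vol}\big(I\cap\{|D-\epsilon|\le u\}\big)\le16\,d^{3/2}u\rho^{d-1}. \tag{4}$$
Let $G=D^2$. Almost every point of the shell has $\|\nabla G\|\ge\epsilon$, so $|\partial_iG|\ge\epsilon/\sqrt d$ for some $i$.

Fix a segment of $I$ parallel to the $i$th axis. Let $t<t'$ be two shell points on it with $\partial_iG\ge\epsilon/\sqrt d$. By concavity of $G-\|x\|^2$, almost everywhere on $[t,t']$ we have
$$\partial_iG\ge\epsilon/\sqrt d-2\rho\ge\epsilon/(2\sqrt d).$$
As $G(t')-G(t)\le4\epsilon u$, it follows that $t'-t\le8\sqrt d\,u$. The negative sign is symmetric. Fubini's theorem, summed over the $2d$ choices of axis and sign, gives (4).

By (4), both families of measures are locally bounded. Let $\lambda$ be any vague limit point of either family. It is carried by $\Gamma$, and gives mass $O(\rho^{d-1})$ to small open cubes of side $\rho$. So it vanishes on $\mathcal H^{d-1}$-null sets. By regularity, $n$ is continuous $\lambda$-almost everywhere.

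For a smooth compactly supported vector field $X$, integration by parts gives
$$\int X\cdot n\,d\lambda_u^{\rm in}=\int\min\{1,(\epsilon-D)_+/u\}\operatorname{div}X\,dx .$$
The same holds for $\lambda_u^{\rm out}$, with $\epsilon+u$ in place of $\epsilon$. Since $\Gamma$ has volume zero, in both cases
$$\int X\cdot n\,d\lambda=\int_A\operatorname{div}X\,dx .$$
Thus $n\lambda=-\nabla\mathbf 1_A$ as distributions. Since $\|n\|=1$, this determines $\lambda$, so both families converge vaguely to it.

A point lies outside the support of $\lambda$ exactly when $\mathbf 1_A$ is almost everywhere constant near it. Hence the support is $\partial_eA$. Finally, summing (4) over a grid and using the decay of $b$ shows that the weighted measures are bounded and tight. This gives weak convergence. ∎

*Proof of Theorem 2.* By Theorem 1, it is enough to find $g$ satisfying (2). Suppose there is none. Put $\sigma=b\lambda/\varphi'(\epsilon)$. We show that $\sigma=0$. By continuity, $b$ then vanishes on the support of $\lambda$, which contradicts the hypothesis.

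**Step 1: the total mass.** The dilation $S^u$ is an acceptance set, and its effective set is $\{D<\epsilon+u\}$. Optimality of $f$ gives $\beta(\epsilon\le D<\epsilon+u)\ge0$. Dividing by $u$ and applying Lemma 1,
$$\sigma(\Gamma)\ge0. \tag{5}$$

**Step 2: a bound for each second component.** Let $\Sigma_w=\{1-w\le m_f<1\}$. This is the inner shell of width
$$\epsilon-\varphi^{-1}(1-w)=w/\varphi'(\epsilon)+o(w).$$
So the restrictions of $\beta^\pm/w$ to $\Sigma_w$ converge weakly to $\sigma^\pm$.

Fix $g\in\mathcal F$, so that $K=S_g$, and let $Z$ be a closed set containing $L$. Outside $L$ we have $s_w=(w-m_g)_+$, and everywhere $T_w\subseteq\Sigma_{2w}$. Therefore the symmetric difference of $T_w$ and $\Sigma_w\cap K$ is contained in
$$(\Sigma_w\cap\{0<m_g<w\})\ \cup\ (\Sigma_{2w}\cap Z).$$
The set $\{0<m_g<w\}$ lies within distance $\varphi^{-1}(w)$ of $\partial K$. Apply the portmanteau theorem to $K$, to shrinking closed neighbourhoods of $\partial K$, and to $Z$. This gives
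$$\liminf_{w\to0}\beta(T_w)/w\ge\sigma(K)-2|\sigma|(\partial K)-2|\sigma|(Z).$$
Since (2) fails,
$$\sigma(K)\le2|\sigma|(\partial K)+2|\sigma|(Z)+|\beta|(K\setminus A)+|\beta|(Z). \tag{6}$$

**Step 3: displaced copies.** Fix $\alpha\in\mathbb R$, $v\in\mathbb R^d$ and a skew-symmetric matrix $W$. Put
$$B=\alpha I+W,\qquad \ell(x)=n(x)\cdot(Bx+v).$$
Fix $t\in\mathbb R$ with $|\sigma|(\ell=t)=0$, which excludes only countably many values. The map $\psi_\delta(x)=e^{\delta B}x+\delta v$ is a similarity. So, for small $\delta>0$,
$$K_\delta=\{x:D(\psi_\delta(x))\le\epsilon+\delta t\}=\psi_\delta^{-1}(S^{\epsilon+\delta t})$$
is the acceptance set of some $g\in\mathcal F$.

Fix $M>0$ and let $Z=\{\|x\|\ge M\}$. The nearest points $z(x)$ of Agents with $\|x\|<M$ form a bounded subset of $S$, where we take $z(x)=x$ on $S$. On this subset $D\circ\psi_\delta=O(\delta)$. For small $\delta$ these points lie in $K_\delta$, so $L\subseteq Z$ and (6) applies.

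At $|\sigma|$-almost every $x$, the function $D$ is differentiable, so
$$D(\psi_\delta(x))=\epsilon+\delta\ell(x)+o(\delta).$$
Such a point is eventually in the interior of $K_\delta$ if $\ell(x)<t$, and eventually outside $K_\delta$ if $\ell(x)>t$. By dominated convergence,
$$\sigma(K_\delta)\to\sigma(\ell<t),\qquad|\sigma|(\partial K_\delta)\to0 .$$
Every point with $D>\epsilon$ is eventually outside $K_\delta$, so $|\beta|(K_\delta\setminus A)\to0$. Letting $\delta\to0$ and then $M\to\infty$ in (6) gives $\sigma(\ell<t)\le0$.

Changing the signs of $\alpha,v,W$ and $t$ gives $\sigma(\ell>t)\le0$. By (5), both quantities are zero. This holds for all but countably many $t$, so the image of $\sigma$ under $\ell$ is the zero measure.

**Step 4: recovering the measure.** As $\alpha,v,W$ vary, $\ell$ ranges over all linear functionals of
$$\Psi(x)=\big(n,\ \ n\cdot x,\ \ nx^{\top}-xn^{\top}\big),\qquad n=n(x).$$
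So the image of $\sigma$ under $\Psi$ has zero Fourier transform, and is itself zero. But
$$x=(n\cdot x)\,n-(nx^\top-xn^\top)\,n$$
is a continuous function of $\Psi(x)$. Hence $\sigma=0$. ∎

## Appendix B: Proof of Theorem 3

We analyse two thresholds on the line, transfer the result to a curved boundary, and then choose $\xi$.

For $s\ge0$, let $a_s(t)$ be the acceptance probability of an Agent at $t\in\mathbb R$ who faces the uniform mixture of $\{z\ge0\}$ and $\{z\ge s\}$, with gaming radius $1$. By (3), it is the least level of a maximal term among
$$1-(s-t)_+^p,\qquad \tfrac12-(-t)_+^p,\qquad 0, \tag{7}$$
whose levels are $1,\frac12,0$. We compare the mixture with its stricter component by setting
$$J(s)=\int_{\mathbb R}\big(a_s(t)-\mathbf 1[t>s-1]\big)\,dt .$$
The integral identity in the next lemma is an instance of payoff equivalence in mechanism design (Myerson, 1981; Milgrom and Segal, 2002).

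**Lemma 2.** *Let $s_0=1-2^{-1/p}$. Then $J=0$ on $[0,s_0)$, $|J(s)|\le s+1$, and $J(s)\to\infty$ as $s\to\infty$. Moreover,*
$$\int_0^\infty J(s)\,s^{-p-2}\,ds=0 .$$

*Proof.* Let $s<s_0$. If the middle term of (7) is non-negative, then $\tau=(-t)_+\le2^{-1/p}$. By convexity,
$$(s-t)_+^p-\tau^p\le(s+2^{-1/p})^p-\tfrac12<\tfrac12 .$$
So the middle term is never maximal, and $a_s(t)=\mathbf 1[t>s-1]$ for all $t$.

For any $s$, the integrand defining $J$ has modulus at most $1$ and vanishes outside $[-1,s]$. It is non-negative for $t\le s-1$, and at least $\frac12$ on $[0,s-1]$. This gives the bound and the limit.

For the identity, fix $t$ and define, for $u\ge0$,
$$U(u)=\max\{0,\ u/2-(-t)_+^p,\ u-(1-t)_+^p\},\qquad V(u)=\max\{0,\ u-(1-t)_+^p\}.$$
Write $u=r^p$. Apart from finitely many $u$, we have $U'(u)=a_{1/r}(t/r)$ and $V'(u)=\mathbf 1[t/r>1/r-1]$. The functions $U$ and $V$ agree at $0$ and for large $u$. Hence
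$$\int_0^\infty\big(a_{1/r}(t/r)-\mathbf 1[t/r>1/r-1]\big)\,r^{p-1}\,dr=0 .$$
The integrand vanishes unless $r\le1/s_0$ and $-1/s_0\le t\le1$, so we may integrate over $t$. This gives $\int_0^\infty J(1/r)\,r^p\,dr=0$. Now substitute $s=1/r$. ∎

**Lemma 3.** *Let $\nu\ne0$ be a finite signed measure with compact support in $(0,\infty)$. Then $\Phi(\alpha)=\int J(\alpha s)\,d\nu(s)$ is negative on a set of $\alpha>0$ of positive Lebesgue measure.*

*Proof.* For real $\tau$, let $\hat J(\tau)=\int_0^\infty J(s)s^{-p-2+i\tau}\,ds$. Lemma 2 gives absolute convergence, and Fubini's theorem gives
$$\int_0^\infty\Phi(\alpha)\,\alpha^{-p-2+i\tau}\,d\alpha=\hat J(\tau)\int s^{p+1-i\tau}\,d\nu(s).$$
Suppose $\Phi\ge0$ almost everywhere. Since $\hat J(0)=0$, it follows that $\Phi=0$ almost everywhere. So the right side vanishes for every $\tau$.

In the variable $\log s$, $\hat J$ is the Fourier transform of a non-zero integrable function. It is therefore non-zero on some interval. The other factor is entire in $\tau$, so it vanishes identically. Fourier uniqueness gives $\nu=0$, a contradiction. ∎

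Let $\theta$ be a clean minimiser. The zero set of $h(\theta,\cdot)$ is the $C^1$ hypersurface $\partial S$. On it, define $v=\nabla_\theta h/\|\nabla_xh\|$. Integrals over $\partial S$ are with respect to $\mathcal H^{d-1}$.

**Lemma 4.** *Let $\epsilon_i\to0$ and $\theta_i\to\theta$. Let $\omega$ be continuous with compact support, let $\xi\in\mathbb R^q$, and put $s=\xi\cdot v$. Then*
$$\frac1{\epsilon_i}\int\big(\mathbf 1_{S_{\theta_i-\epsilon_i\xi}}-\mathbf 1_{S_{\theta_i}}\big)\,\omega\,dx\to-\int_{\partial S}\omega s . \tag{8}$$
*Suppose also that $s\ge0$ on $\partial S\cap\operatorname{supp}\omega$ and, if $p=1$, that $s\ne\frac12$ almost everywhere there. Let $Q_i$ be the uniform mixture of $f_{\theta_i}$ and $f_{\theta_i-\epsilon_i\xi}$, with gaming radius $\epsilon_i$. Then*
$$\frac1{\epsilon_i}\int\big(a_{Q_i}-\mathbf 1_{S_{\theta_i}}\big)\,\omega\,dx\to\int_{\partial S}\omega\,\big(1-s+J(s)\big). \tag{9}$$

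*Proof.* Both integrands eventually vanish outside any fixed neighbourhood of $\partial S$. Using a partition of unity and rotations, we may work in a small box on which $\partial h/\partial x_d$ is bounded below by a positive constant for all parameters near $\theta$. In this box, the zero set of $h(\theta_i,\cdot)$ is a graph of points $y_i=(x',\gamma_i(x'))$, which converge to points $y=(x',\gamma(x'))\in\partial S$.

Substitute $x=y_i+\epsilon_i\tau e_d$. Then $|h(\theta_i,x)|$ is at least a constant multiple of $\epsilon_i|\tau|$. Shifting the parameter by $\epsilon_i\xi$, or moving by at most $\epsilon_i$, changes $h$ by $O(\epsilon_i)$. So both integrands vanish for $|\tau|$ above a fixed constant.

Let $n=\nabla_xh/\|\nabla_xh\|$ at $(\theta,y)$. Locally uniformly in $z$,
$$h(\theta_i-\epsilon_i\xi,\ y_i+\epsilon_iz)/\epsilon_i\ \to\ \|\nabla_xh(\theta,y)\|\,\big(n\cdot z-s(y)\big),$$
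and likewise with $\xi=0$. Put $t=\tau n_d$, so that $d\tau\,dx'=dt\,d\mathcal H^{d-1}(y)$. The difference of indicators in (8) tends to $\mathbf 1[t\ge s]-\mathbf 1[t\ge0]$ almost everywhere. Dominated convergence gives (8).

If $s\ge0$, the distances from $x$ to the two acceptance sets and to their intersection, divided by $\epsilon_i$, tend to $(-t)_+$, $(s-t)_+$ and $(s-t)_+$. By (3), $a_{Q_i}(x)\to a_s(t)$ unless two terms of (7) tie. Ties occur at only finitely many $t$, except when $p=1$ and $s=\frac12$. Since $\int(a_s-\mathbf 1[t\ge0])\,dt=1-s+J(s)$, dominated convergence gives (9). ∎

*Proof of Theorem 3.* Let $R_0^*$ be the least clean risk. We claim that, for continuous compactly supported $\omega$,
$$\inf_{\theta\in\Theta}\Big[R_0(f_\theta)+\int_{A_{f_\theta}\setminus S_\theta}\omega\,dx\Big]=R_0^*+\epsilon\int_{\partial S}\omega+o(\epsilon). \tag{10}$$
The upper bound is (9) at $\theta^*$ with $\xi=0$.

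For the lower bound, take $\epsilon_i\to0$ and parameters $\theta_i$ that attain the infimum to within $\epsilon_i^2$. Pass to a subsequence with $\theta_i\to\theta$. The zero set of $h(\theta,\cdot)$ is null, so the bracket tends to $R_0(f_\theta)$. By the upper bound, $\theta$ is a clean minimiser. Now use $R_0(f_{\theta_i})\ge R_0^*$ and (9) with $\xi=0$. This proves (10).

Taking $\omega=b$ in (10) gives
$$R^*=R_0^*+\epsilon\int_{\partial S}b+o(\epsilon).$$
Taking $\omega=b-b^+$ and applying Proposition 1 gives
$$R^*_{\rm mix}\ge R_0^*+\epsilon\int_{\partial S}(b-b^+)+o(\epsilon).$$
Subtracting proves the first assertion.

Now suppose $b\not\equiv0$ on $\partial S$, and evaluate $v$ at $\theta^*$. Since $\theta^*$ is an interior minimiser, (8) applied to $\pm\xi$ gives $\int_{\partial S}b\,\xi\cdot v=0$ for every $\xi$. So, for $\xi$ satisfying the hypotheses of (9), the uniform pair has risk
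$$R^*+\epsilon\int_{\partial S}b\,J(\xi\cdot v)+o(\epsilon). \tag{11}$$

The affine part of $h$ gives $v(y)=(1,y,\dots)/\|\nabla_xh\|$. Thus $v$ is injective, and the image of $b\,\mathcal H^{d-1}|_{\partial S}$ under $v$ is a non-zero measure with compact support. Its Fourier transform is analytic, so it cannot vanish on an open set.

The vectors $\xi_0$ with $\xi_0\cdot v>0$ on $\partial S\cap\operatorname{supp}b$ form an open set containing $(1,0,\dots,0)$. For one of them, therefore, the image $\nu$ of $b\,\mathcal H^{d-1}|_{\partial S}$ under $\xi_0\cdot v$ is non-zero.

By Lemma 3, $\int J(\alpha s)\,d\nu(s)<0$ for uncountably many $\alpha>0$. For only countably many $\alpha$ does $\alpha\xi_0\cdot v=\frac12$ hold on a set of positive $\mathcal H^{d-1}$-measure. Choose $\alpha$ in the first set but not the second, and apply (11) with $\xi=\alpha\xi_0$. ∎

## Appendix C: Proof of Theorem 4

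We use a ramp of thresholds whose slope matches the cost, as in the Lipschitz classifiers of Braverman and Garg (2020). It leaves each Agent indifferent about how far to climb. Components of small total weight then break these ties.

*Proof of part 1.* Write $x=(x',x_d)$. Up to a null set in the cube, $f^\circ$ accepts $\{x_d>\gamma(x')\}$ for a measurable $\gamma$ with values in $[0,1]$. Approximating $\gamma$ in $L^1$ changes the clean risk arbitrarily little, so we may assume that $\gamma$ is continuous on $\mathbb R^{d-1}$. Fix $\delta\in(0,\frac12)$ and set
$$\zeta(z)=(\gamma(z')-z_d)_++\delta z_d/\epsilon .$$

Let $Z$ be the compact set of points within distance $\epsilon$ of the cube. By the Stone–Weierstrass theorem, linear combinations of the functions $e^{v\cdot z}$ are dense in $C(Z)$. Each term of such a combination is a monotone function of $v\cdot z$. It is therefore a uniform limit on $Z$ of constants plus non-negative combinations of halfspace indicators. So there are a finite mixture $Q'$ and constants $\alpha\ge0$ and $\alpha_0$ with
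$$|\alpha\pi_{Q'}+\alpha_0-\zeta|\le\delta^2\quad\text{on }Z. \tag{12}$$

For small $w>0$, choose an integer $N\ge w^{-2}$. Let $Q^w$ give weight $w$ to $Q'$, and weight $(1-w)/N$ to each halfspace $\{z_d\ge i(1-w)\epsilon/N\}$, for $1\le i\le N$. Then
$$|\pi_{Q^w}-\ell_w-w\pi_{Q'}|\le w^2,\qquad\text{where }\ \ell_w(z)=\min\{1-w,\ (z_d)_+/\epsilon\}.$$

Fix $x$ in the cube, and put
$$e_w(z)=\|x-z\|/\epsilon-\ell_w(z)+\ell_w(x)\ \ge0 .$$
For small $w\ge0$, this vanishes exactly on the vertical segment from $x$ to height $(1-w)\epsilon$. Comparing the best response $z^w\in Z$ with any point $z$ of that segment gives
$$w\pi_{Q'}(z^w)-e_w(z^w)\ge w\pi_{Q'}(z)-2w^2 .$$
Hence $e_w(z^w)\to0$ and $\pi_{Q'}(z^w)\ge\pi_{Q'}(z)-2w$.

Every limit point $z^0$ of $z^w$, as $w\to0$, thus lies on the segment from $x$ to height $\epsilon$. By (12), it maximises $\zeta$ on that segment to within $2\delta^2$. Along the corresponding subsequence, $a_{Q^w}(x)\to z^0_d/\epsilon$. We use this in two cases.

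- If $x_d>\gamma(x')$, then $\zeta=\delta z_d/\epsilon$ on the segment. So $z^0_d/\epsilon\ge1-2\delta$.
- If $x_d<\gamma(x')-2\delta$, then $\zeta(z^0)\ge\zeta(x)-2\delta^2>\delta$. So $z_d^0<\gamma(x')\le1$, and $z^0_d/\epsilon\le1/\epsilon$.

By (1) and the reverse Fatou lemma,
$$\limsup_{w\to0}R(Q^w)\le R_0(f^\circ)+\max(2\delta,1/\epsilon)+P\big(\gamma(x')-2\delta\le x_d\le\gamma(x')\big).$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of part 2.* Let $x$ be uniform on the cube, and let $y=(-1)^{\lfloor2Mx_1\rfloor}$ for a positive integer $M$. This labelling does not depend on $x_d$, so part 1 gives a finite mixture with risk below $\eta$ whenever $\epsilon>1/\eta$.

Now let $Q$ give weights $w_1,\dots,w_k$ to halfspaces $H_1,\dots,H_k$. As in the proof of Theorem 1, $a_Q(x)$ is the least value of $\sum_{i\in I}w_i$ among the sets $I\subseteq\{1,\dots,k\}$ that maximise
$$\sum_{i\in I}w_i-\operatorname{dist}\Big(x,\bigcap_{i\in I}H_i\Big)\Big/\epsilon .$$
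By the Tarski–Seidenberg theorem, the condition that a given $I$ attains this value is semialgebraic jointly in $x$, $\epsilon$, the weights and the halfspaces. The fibres of a semialgebraic set have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

So there is a constant $C=C(k,d)$ such that every line parallel to the first axis splits into at most $C$ intervals on which $a_Q$ is constant. The integral of the label over any interval has modulus at most $1/(2M)$. By (1),
$$R(Q)\ge\frac12-\frac{C}{2M}.$$
Taking $M\ge C/(2\eta)$ completes the proof. ∎
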